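# The Price of Scheduling Cells Separately behind a Shared Mid-haul

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a virtualized RAN, many cells share a mid-haul of limited capacity, and an optimal scheduler assigns their resource blocks jointly. We ask how much is lost if every cell assigns its own blocks, without communication, and only the rates are then set optimally. We measure the worst-case ratio of the optimal per-slot weighted rate to the expected value achieved, assuming that all non-zero air-interface rates lie within a factor $h$ of each other. Proportional Fair has ratio $h$. If the cells do not know the mid-haul capacities, the best deterministic ratio is $\sqrt h$ and the best randomized ratio is exactly $1+\frac14\ln h$. If there are $m$ cells and they know the capacities, the best randomized ratio is $\ln\mu/(\ln\ln\mu+\ln\ln\ln\mu+2+o(1))$ as $\mu=\min\{h,m\}\to\infty$. We also carry the randomized bounds over to long-run rates when the network state is i.i.d. across slots.

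## I. Introduction

Cellular schedulers have traditionally worked one cell at a time. A virtualized RAN challenges this design, because many Remote Units (RUs) draw their data through one Passive Optical Network (PON). The best user for a resource block (RB) then depends on how much PON capacity the other cells need.

Sinha, Andrews and Ananth [1] formulated the resulting per-slot problem and called it Single Shot. They showed by example that the Proportional Fair (PF) scheduler is sub-optimal for it, and they designed centralized 2-approximation algorithms. They also showed that, once the RBs are assigned, the optimal rates follow from a simple priority order. Only the assignment is therefore difficult to coordinate.

Their example rules out one cell-by-cell rule. In this paper we ask: *how good is the best cell-by-cell rule?* The answer depends on the ratio $h$ between the largest and the smallest non-zero air-interface rate, and on whether the cells know the capacities. Our results are organized as follows.

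- Section II defines local rules, which are either *blind* to the capacities or *aware* of them.
- Section III shows that PF has ratio $h$ and that the best deterministic blind rule has ratio $\sqrt h$.
- Section IV proves two structural lemmas about a single RB.
- Section V gives an optimal randomized blind rule, with ratio $1+\frac14\ln h$, and finds the exact ratio for every number of users per cell. For $h<e^4\approx54.6$, its guarantee in expectation is better than the factor 2 proved for the centralized algorithms of [1].
- Section VI shows that the best randomized aware ratio for $m$ RUs is asymptotic to $\ln\mu/\ln\ln\mu$, where $\mu=\min\{h,m\}$. We determine it up to an additive $O(\ln\ln\mu)$.
- Section VII treats long-run rates under i.i.d. network states.
- Section VIII discusses related work.

## II. Problem Formulation

*System Model:* We use the model of [1]. There are $m$ RUs, each with $\kappa$ RBs. User $j$ of RU $i$ has a weight $w_{ij}>0$. For logarithmic utility, this is the reciprocal of its average rate. Its air-interface rate on RB $k$ is
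$$\gamma_{ijk}\in\{0\}\cup[1,h],\qquad h>1.$$
An RU is *silent* if all its rates are zero. The PON has capacity $C\in(0,\infty)$, and the fiber to RU $i$ has capacity $C_i\in(0,\infty]$.

*Decision Variables and Constraints:* An assignment $x_{ijk}\in\{0,1\}$ and rates $y_{ijk}\ge0$ are feasible if
$$\sum_jx_{ijk}\le1,\qquad y_{ijk}\le\gamma_{ijk}x_{ijk},\qquad \sum_{j,k}y_{ijk}\le C_i,\qquad \sum_{i,j,k}y_{ijk}\le C .$$
Single Shot maximizes $\sum w_{ij}y_{ijk}$. Let $f(x)$ be the maximum for a fixed assignment $x$, and let $\mathrm{OPT}=\max_xf(x)$. The value $f(x)$ is attained by serving the assigned RBs greedily in decreasing order of weight [1, Lemma 3].

**Definition 1.** In a *blind* rule, the assignment at RU $i$ depends only on $i,m,h$, the weights and rates at RU $i$, and a random seed. In an *aware* rule, it may also depend on $C,C_1,\dots,C_m$. Both kinds are called *local*. The seed is independent of the instance and may be shared by the RUs.

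*Objective:* The *ratio* of a rule is the supremum of $\mathrm{OPT}/\mathbb Ef(x)$ over instances with the given $m$ and $h$ and with $\mathrm{OPT}>0$. The numbers of RBs and users are unrestricted unless stated otherwise.

*Lower Bounds:* A *test* is a random instance with fixed weights, together with a feasible benchmark schedule of value $V$. If a rule has $\mathbb Ef(x)\le\mathbb EV/\alpha$ on a test, then its ratio is at least $\alpha$. All our lower bounds use $\kappa=1$ and $C_i=\infty$.

*Notation:* When discussing one RB, we drop $i$ and $k$, discard the users of rate zero, and write $v_j=w_j\gamma_j$. An RB with no remaining users stays idle.

## III. Sub-Optimality of Deterministic Rules

We begin with a condition that can be checked on each RB separately.

**Lemma 1.** Suppose that on every RB the selected user $J$ satisfies
$$\mathbb E\big[w_J\min\{\gamma_J,y\}\big]\ge w_jy/\alpha\qquad\text{for all } j \text{ and all } y\in[0,\gamma_j].$$
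Then the rule has ratio at most $\alpha$.

*Proof:* Fix an optimal solution. If it sends $y$ on an RB, give the selected user of that RB the rate $\min\{\gamma_J,y\}$. No load increases, so these rates are feasible. Now sum the hypothesis over the RBs. ∎

PF selects a user maximizing $w_j\gamma_j$. Taking the square root of the rate is the best deterministic repair.

> **Theorem 2.** PF has ratio $h$. The blind rule that maximizes $w_j\sqrt{\gamma_j}$ has ratio $\sqrt h$, and no deterministic blind rule does better. If $m\ge h$, no deterministic aware rule does better either.

*Proof:* Let $J$ maximize $w_j\gamma_j^\theta$, where $\theta\in\{\frac12,1\}$. For $y\le\gamma_j$,
$$w_J\min\{\gamma_J,y\}\ge w_Jy\min\{1,\gamma_J/\gamma_j\}\ge w_jy\min\{(\gamma_j/\gamma_J)^\theta,(\gamma_J/\gamma_j)^{1-\theta}\}\ge w_jy\,h^{-\theta}.$$
Lemma 1 gives both upper bounds. The bound for PF is approached by one non-silent RU with $C=1$ and two users $(\gamma,w)=(1,1)$ and $(h,(1+\varepsilon)/h)$, as $\varepsilon\downarrow0$.

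For the remaining claims, every non-silent RU has a slow user $(1,1)$ and a fast user $(h,h^{-1/2})$. Take a blind rule and one non-silent RU. If the rule selects the fast user, it loses a factor $\sqrt h$ at $C=1$. Otherwise, it loses at least that factor at $C=h$.

Now take an aware rule and $C=h$. If some RU does not select its fast user, silence all the others. The rule then earns at most 1, while $\mathrm{OPT}=\sqrt h$. If every RU selects its fast user, silence none. The rule then earns at most $\sqrt h$, while $\mathrm{OPT}=h$ because $m\ge h$. ∎

## IV. Structural Results

Both lemmas in this section replace the users of one RB by a weighted list that can imitate any one of them. In the first, the imitation never uses more capacity than the original. In the second, this is required only on average. Both use the following form of the AM–GM inequality:
$$(1-a)(1-b)\le(1-\sqrt{ab})^2,\qquad a,b\in[0,1].\tag{1}$$

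For $n\ge2$, define
$$\alpha_n(h)=1+(n-1)\tanh\frac{\ln h}{4(n-1)} .$$
This increases to $1+\frac14\ln h$ as $n\to\infty$.

**Lemma 3 (Envelope).** Given at most $n$ users whose rates lie within a factor $h$ of each other, there are masses $q_\ell\ge0$ on the users such that $\sum_\ell q_\ell\le\alpha_n(h)$ and
$$\sum_\ell q_\ell w_\ell\min\{\gamma_\ell,y\}\ge w_jy\qquad\text{for all } j \text{ and all } y\in[0,\gamma_j].$$

*Proof:* Let $F$ be the least concave non-decreasing function on $[0,\infty)$ with $F(0)=0$ and $F(\gamma_j)\ge v_j$ for all $j$. It is piecewise linear, and its corners are the points $(\gamma_\ell,v_\ell)$ of certain users. Label these users so that $\gamma_1<\dots<\gamma_N$.

Let $\sigma_0=w_1$, and let $\sigma_\ell$ be the slope of $F$ just to the right of $\gamma_\ell$. Then $\sigma_0>\dots>\sigma_N=0$. Set
$$q_\ell=(\sigma_{\ell-1}-\sigma_\ell)/w_\ell .\tag{2}$$
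Comparing slopes shows that $\sum_\ell q_\ell w_\ell\min\{\gamma_\ell,y\}=F(y)$. Concavity gives $F(y)\ge w_jy$ for $y\le\gamma_j$.

To bound the total mass, put $a_\ell=v_\ell/v_{\ell+1}$ and $b_\ell=w_{\ell+1}/w_\ell$ for $\ell<N$. Both lie in $(0,1)$, and
$$a_\ell b_\ell=\frac{\gamma_\ell}{\gamma_{\ell+1}},\qquad \sigma_\ell=w_{\ell+1}\frac{1-a_\ell}{1-a_\ell b_\ell}.$$
Summation by parts and (1) give
$$\begin{aligned}
\sum_\ell q_\ell&=1+\sum_{\ell=1}^{N-1}\sigma_\ell\Big(\frac1{w_{\ell+1}}-\frac1{w_\ell}\Big)=1+\sum_{\ell=1}^{N-1}\frac{(1-a_\ell)(1-b_\ell)}{1-a_\ell b_\ell}\\
&\le1+\sum_{\ell=1}^{N-1}\frac{1-\sqrt{a_\ell b_\ell}}{1+\sqrt{a_\ell b_\ell}}=1+\sum_{\ell=1}^{N-1}\tanh\Big(\frac14\ln\frac{\gamma_{\ell+1}}{\gamma_\ell}\Big).
\end{aligned}$$
There are at most $n-1$ terms, and their arguments sum to at most $\frac14\ln h$. Since $\tanh$ is concave and increasing on $[0,\infty)$, the total is at most $\alpha_n(h)$. ∎

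For $s\ge1$, define
$$\rho(s)=\max_{K>1}\frac{(1-1/K)^2}{\ln(sK^2)} .\tag{3}$$
The maximum exists because the quotient tends to zero as $K\to1$ and as $K\to\infty$. The function $\rho$ is positive, continuous and non-increasing, and $\rho(s)\ln s\le1$.

**Lemma 4 (Price ladder).** Let $s>1$, and let the rates lie in $[1,h]$. There is a list of $N\le1+\ln h/\ln s$ users, with masses $p_\ell\ge0$, such that:

(a) $\sum_\ell p_\ell\le(1+\rho(s)\ln h)/(s-1)$.

(b) For every user $j$ and every $y\in[0,\gamma_j]$, there are $z_\ell\in[0,\gamma_\ell]$ with $\sum_\ell p_\ell z_\ell\le y$ and $\sum_\ell p_\ell w_\ell z_\ell\ge w_jy/s$.

*Proof:* Let $G(\lambda)=\max_j\gamma_j(w_j-\lambda)^+$. This is the best profit on the RB when the mid-haul charges $\lambda$ per bit. It is convex and non-increasing.

Start from $\lambda_1=0$. While $G(\lambda_\ell)>0$, give the label $\ell$ to a user attaining $G(\lambda_\ell)$, and set $\lambda_{\ell+1}=sw_\ell$. Since $w_\ell>\lambda_\ell$, both the prices and the weights increase strictly. The process therefore stops, say with $G(\lambda_{N+1})=0$. Write $G_\ell=G(\lambda_\ell)$ and set
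$$p_\ell=\frac{G_\ell-G_{\ell+1}}{(s-1)v_\ell}.\tag{4}$$

*Part (a).* For $2\le\ell\le N$, users $\ell-1$ and $\ell$ are optimal at their respective prices, so
$$\lambda_{\ell-1}(\gamma_{\ell-1}-\gamma_\ell)\le v_{\ell-1}-v_\ell\le\lambda_\ell(\gamma_{\ell-1}-\gamma_\ell).$$
Hence $\gamma_\ell\le\gamma_{\ell-1}$ and $v_\ell\le v_{\ell-1}$. Put $a_\ell=v_\ell/v_{\ell-1}\in(0,1]$, $b_\ell=\lambda_\ell/w_\ell\in(0,1)$ and $K_\ell=(a_\ell b_\ell)^{-1/2}>1$. Then
$$\gamma_{\ell-1}/\gamma_\ell=sK_\ell^2>s,$$
which proves the bound on $N$. Also, $G_1=v_1$ and $G_\ell=(1-b_\ell)v_\ell$. Summation by parts, (1) and (3) give
$$(s-1)\sum_\ell p_\ell=1+\sum_{\ell=2}^N(1-a_\ell)(1-b_\ell)\le1+\rho(s)\sum_{\ell=2}^N\ln\frac{\gamma_{\ell-1}}{\gamma_\ell}\le1+\rho(s)\ln h .$$

*Part (b).* Let $H(\lambda)=\sum_\ell p_\ell\gamma_\ell(sw_\ell-\lambda)^+$. For $\ell\ge u$ we have $sw_\ell-\lambda_u\ge(s-1)w_\ell$, so
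$$H(\lambda_u)\ge\sum_{\ell\ge u}(G_\ell-G_{\ell+1})=G_u .$$
Between consecutive prices, $H$ is linear and $G$ is convex. From $\lambda_{N+1}$ onwards, both vanish. Thus $H\ge G$ on $[0,\infty)$. By LP duality,
$$\max\Big\{s\sum_\ell p_\ell w_\ell z_\ell:\ \sum_\ell p_\ell z_\ell\le y,\ 0\le z_\ell\le\gamma_\ell\Big\}=\min_{\lambda\ge0}\big(\lambda y+H(\lambda)\big).$$
The right side is at least $w_jy$, because $H(\lambda)\ge G(\lambda)\ge y(w_j-\lambda)$. ∎

## V. An Optimal Algorithm for Unknown Capacities

**Algorithm 1: Envelope** (run on each RB)

1. Compute the corners of the function $F$ in Lemma 3.
2. Select corner user $\ell$ with probability proportional to $q_\ell$ in (2).

This is a planar convex hull computation, which takes $O(n\log n)$ time for $n$ users.

> **Theorem 5.** Let $m\ge1$ and $n\ge2$. On instances with at most $n$ users per RU, Envelope has ratio $\alpha_n(h)$, and no blind rule has a smaller ratio. With no limit on the number of users, the best blind ratio is exactly $1+\frac14\ln h$.

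*Proof:* The upper bound follows from Lemmas 1 and 3.

For the lower bound, let $g=h^{1/(2(n-1))}$. All RUs but one are silent, and that one has users
$$\gamma_\ell=g^{2(\ell-1)},\qquad w_\ell=g^{-(\ell-1)},\qquad \ell=1,\dots,n .$$
In scenario $u\in\{1,\dots,n\}$, the capacity is $C=\gamma_u$. The benchmark serves user $u$ and earns $V_u=g^{u-1}$. Selecting user $\ell$ earns $g^{-|\ell-u|}V_u$.

Let $\pi_1=\pi_n=g/(g+1)$, and let $\pi_u=(g-1)/(g+1)$ for $1<u<n$. For every $\ell\in\{1,\dots,n\}$,
$$\sum_{u=1}^n\pi_ug^{-|\ell-u|}=\frac{g-1}{g+1}\sum_{u\in\mathbb Z}g^{-|\ell-u|}=1,$$
because the two end terms on the left equal the two geometric tails on the right.

Draw scenario $u$ with probability proportional to $\pi_u/V_u$. The choice of a blind rule is independent of $u$. Hence
$$\frac{\mathbb EV}{\mathbb Ef(x)}\ge\sum_u\pi_u=1+(n-1)\frac{g-1}{g+1}=\alpha_n(h).$$
Letting $n\to\infty$ proves the last claim. ∎

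*Example:* The counter-example to PF in [1] has four RBs, $C=7$, and users $(\gamma,w)=(1,1)$ and $(4,\frac12)$. PF earns $3.5$, and the optimum is 5. Envelope tosses a fair coin on each RB and earns $141/32\approx4.41$ in expectation.

*Discussion:* The spectral efficiencies in the standard 64-QAM and 256-QAM CQI tables lie between $0.1523$ and $7.4063$ [3]. If rates are proportional to these values, as in single-layer transmission, then $h<49$. At $h=49$, the ratios of PF, the square-root index and Envelope are $49$, $7$ and less than $1.98$.

## VI. Algorithms and Lower Bounds for Known Capacities

An aware RU knows $C$, but it does not know how many other RUs are competing for it. A small share of $C$ per RB means that many RBs are in use, so their random excesses can average out. Lemma 4 exploits this effect.

For $z\ge1$, let $A(z)$ be the unique solution $A\ge1$ of
$$A=1+\rho(A)\ln z .\tag{5}$$
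It is non-decreasing in $z$ and tends to infinity.

> **Theorem 6.** Let $\mu=\min\{h,m\}$, and let $\alpha^*$ be the infimum of the ratios of aware rules, with no limit on local computation. Then
> $$A(\mu)-2\le\alpha^*\le A(\mu)+\ln A(\mu)+O(1),$$
> where the constant is absolute. In particular, as $\mu\to\infty$,
> $$\alpha^*=\frac{\ln\mu}{\ln\ln\mu+\ln\ln\ln\mu+2+o(1)} .\tag{6}$$
> For every $m$, Algorithm 2 below, which takes polynomial time, has ratio at most $A(h)+\ln(A(h)+1)+9$.

We prove the bounds in the next three subsections. The expansion (6) is derived in Appendix A.

### A. The upper bound in terms of $h$

Set
$$s=A(h)+1\ge2,\qquad D=8s^4,\qquad M=1+\frac{2+\frac14\ln D}{s}.$$

**Algorithm 2: Ladder** (run independently on each RB of RU $i$, with $B=\min\{C,C_i\}$)

1. Build the list of Lemma 4. Give each of its users a *ladder entry* of mass $p_\ell+1/(8s^2)$.
2. Take the users with $\gamma_j>B/D$, if any, and replace their rates by $\min\{\gamma_j,B\}$. Apply Lemma 3 to them, and create *envelope entries* of mass $q_\ell/s$.
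3. Draw one entry, with probability equal to its mass divided by $M$, and select its user. With the remaining probability, leave the RB idle.

*The probabilities are valid.* Lemma 4(a), (5) and the monotonicity of $\rho$ give $\sum p_\ell\le1$. Write $A=A(h)$. Taking $K=2$ in (3) and using $4A\le s^2$ gives $\rho(A)\ge1/(8\ln s)$. Hence $\ln h\le8(s-2)\ln s$, and the ladder has at most $8s$ users. Its entries therefore have total mass at most $1+1/s$.

The rates in Step 2 lie within a factor $D$ of each other. So the envelope entries have total mass at most $(1+\frac14\ln D)/s$. The two bounds add up to $M$.

*Tentative rates.* Fix an optimal solution. Suppose that on RB $\nu$ it sends $y_\nu$ to a user of weight $w^*_\nu$. Note that $y_\nu\le B$. We define a tentative rate $Y_\nu$ for the selected user $J_\nu$, depending only on the draw at $\nu$. It is zero except in the following two cases.

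- The RB is *large*, meaning $y_\nu>B/D$, and an envelope entry is drawn. Set $Y_\nu=\min\{\gamma_{J_\nu},y_\nu\}$.
- The RB is *small*, meaning $0<y_\nu\le B/D$, and ladder entry $\ell$ is drawn. Take $z$ from Lemma 4(b) for the optimal user and $y=y_\nu$. Set $Y_\nu=p_\ell z_\ell/(p_\ell+1/(8s^2))$.

In both cases $Y_\nu\le\gamma_{J_\nu}$. On a large RB, the optimal user takes part in Step 2 with a truncated rate of at least $y_\nu$. Lemma 3 for large RBs and Lemma 4(b) for small RBs thus give
$$\mathbb E[w_{J_\nu}Y_\nu]\ge\frac{w^*_\nu y_\nu}{sM}.\tag{7}$$
Large RBs satisfy $Y_\nu\le y_\nu$. Small RBs satisfy
$$\mathbb EY_\nu\le y_\nu,\qquad Y_\nu\le8s^2y_\nu\le B/s^2 .\tag{8}$$

*Removing overloads.* Consider one capacity constraint, with finite capacity $\Gamma\in\{C,C_1,\dots,C_m\}$. Let $S$ be the sum of $Y_\nu$ over the RBs in this constraint. Each of them has $B\le\Gamma$, and their optimal loads sum to at most $\Gamma$. For any one of them, $\nu_0$,
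$$S-\Gamma\le\frac{\Gamma}{s^2}+X,\qquad X=\sum_{\nu\ne\nu_0,\ \nu\text{ small}}(Y_\nu-\mathbb EY_\nu),$$
where the sum is again over the RBs in the constraint.

The variable $X$ has mean zero and is independent of the draw at $\nu_0$. By (8), its variance is at most $(\Gamma/s^2)\sum y_\nu\le\Gamma^2/s^2$. So $\mathbb EX^+=\frac12\mathbb E|X|\le\Gamma/(2s)$, and
$$\mathbb E\big[(S/\Gamma-1)^+\,\big|\,\text{draw at }\nu_0\big]\le\frac1{s^2}+\frac1{2s}\le\frac1s .\tag{9}$$

Let $\Delta$ and $\Delta_i$ be the relative overloads $(S/\Gamma-1)^+$ of the PON and of fiber $i$, with $\Delta_i=0$ if $C_i=\infty$. Divide every tentative rate at RU $i$ by $1+\Delta+\Delta_i$. The resulting rates are feasible.

For each RB, condition on its draw and apply Jensen's inequality to $1/(1+\Delta+\Delta_i)$. By (7) and (9),
$$\mathbb Ef(x)\ge\frac{\mathrm{OPT}}{(1+2/s)\,sM}.$$
Finally, $sM\le s+\ln s+2.52$. For $s\ge2$, this gives $(1+2/s)sM\le s+\ln s+8$, which is the last claim of Theorem 6.

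### B. The upper bound in terms of $m$

We treat a whole RU as one virtual RB. Let $a=A(m)$, $d=\lfloor a\rfloor$ and $\delta=C/(md)$.

For $\ell=1,\dots,md$, RU $i$ computes the best value $W_i(\ell)$ that it can earn alone with total load at most $\min\{\ell\delta,C_i\}$. It creates a virtual user of rate $\ell\delta$ and weight $W_i(\ell)/(\ell\delta)$. Silent RUs remain silent. The virtual instance has PON capacity $(1+1/d)C$ and no fiber constraints. In units of $\delta$, its non-zero rates lie in $[1,md]$.

Rounding the optimal load of every RU up to a multiple of $\delta$ adds at most $m\delta=C/d$ in total. Hence the virtual optimum is at least $\mathrm{OPT}$.

Run Ladder on the virtual instance. An RU that selects virtual user $\ell$ uses an assignment attaining $W_i(\ell)$. This is an aware rule. Suppose the optimal virtual rates give that user a fraction $\theta_i$ of its full rate. Multiply the real rates attaining $W_i(\ell)$ by $\theta_i/(1+1/d)$. The result is feasible and earns the virtual value divided by $1+1/d$.

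By (5) and monotonicity, $A(md)\le a+\rho(a)\ln d\le a+1$. Since $d\ge a/2$, the ratio is at most
$$(1+1/d)\big(a+\ln(a+2)+10\big)=a+\ln a+O(1).$$
Together with Subsection A, this proves the upper bound on $\alpha^*$.

### C. The lower bound

Write $A=A(\mu)$. We may assume $A>3$, since every ratio is at least 1. Let $K$ attain $\rho(A)$ in (3), and put
$$g=\lceil AK^2\rceil,\qquad b=g/K\ge AK,\qquad N=1+\lfloor\ln\mu/\ln g\rfloor,\qquad C=g^{N-1}.$$
Every non-silent RU has users
$$\gamma_\ell=g^{N-\ell}\in[1,h],\qquad w_\ell=b^{\ell-1},\qquad \ell=1,\dots,N .$$
Thus $v_{\ell+1}=v_\ell/K$.

In scenario $u\in\{1,\dots,N\}$, a uniformly random set of $g^{u-1}\le m$ RUs is non-silent. The benchmark serves user $u$ at each of them. This fills the PON exactly and earns $V_u=Cw_u$.

Fix an aware rule. A non-silent RU sees the same data in every scenario. Let $p_\ell$ be the probability that it selects user $\ell$, averaged over the $m$ RUs, and put
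$$P_u=\sum_{\ell\ge u}p_\ell K^{u-\ell}.$$
In scenario $u$, the users $\ell\ge u$ earn at most $g^{u-1}\sum_{\ell\ge u}p_\ell v_\ell=P_uV_u$ in expectation. The users $\ell<u$ exist only if $u\ge2$, and together they earn at most $Cw_{u-1}=V_u/b$.

Let $c=1-1/K$. Set $\pi_1=1$ and $\pi_u=c$ for $u\ge2$. Since $p_u=P_u-P_{u+1}/K$, with $P_{N+1}=0$, we have
$$\sum_u\pi_uP_u=\sum_up_u\le1 .$$
Draw scenario $u$ with probability proportional to $\pi_u/V_u$, and let $\alpha=\mathbb EV/\mathbb Ef(x)$. The preceding bounds give
$$\frac{1+(N-1)c}{\alpha}\le1+\frac{(N-1)c}{b}.$$

If $\alpha\ge A$, we are done. Otherwise $\alpha/b\le1/K$, and rearranging gives
$$\alpha\ge1+(N-1)c^2\ge Nc^2\ge\frac{c^2\ln\mu}{\ln g}.$$
Since $A>3$, we have $\ln g\le\ln(AK^2)+1/A\le(1+1/A)\ln(AK^2)$. Therefore
$$\alpha\ge\frac{\rho(A)\ln\mu}{1+1/A}=\frac{A(A-1)}{A+1}\ge A-2 .$$
This completes the proof of the bounds in Theorem 6. ∎

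## VII. Long-Run Performance

In operation, the scheduler generates its own weights and can learn from earlier slots. We now show that the randomized bounds persist.

Suppose that the rates and capacities form an i.i.d. sequence of states with finite support. They may be dependent within a slot. Let $\Lambda$ be the set of mean rate vectors of stationary randomized centralized schedulers, and let $r(t)$ be the vector of rates delivered in slot $t$. As in [1], [2], set
$$R(t+1)=(1-\beta)R(t)+\beta r(t),\qquad R(1)=0,\qquad 0<\beta<1 .$$
Let $U$ be concave, with a positive Lipschitz derivative on $[0,\kappa h]$. An example is $U(r)=\ln(\varepsilon+r)$ with $\varepsilon>0$. Write $\mathcal U(r)=\sum_{ij}U(r_{ij})$.

> **Theorem 7.** (a) A local rule of ratio $\alpha$, run with weights $U'(R_{ij}(t))$, satisfies
> $$\liminf_{t\to\infty}\mathbb E\,\mathcal U(R(t))\ge\mathcal U(r^*/\alpha)-O(\beta)\qquad\text{for every }r^*\in\Lambda .$$
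> The constant depends only on $U$, $\kappa h$ and the number of users.
>
> (b) Let $1\le\alpha<1+\frac14\ln h$ in the blind case, or $1\le\alpha<A(\mu)-2$ in the aware case. There are a state distribution and an $r^*\in\Lambda$ such that no local policy of that kind has expected long-run rates at least $r^*/\alpha$ in every coordinate. This holds even if each RU knows the distribution and the entire past of the network.

*Proof:* See Appendix B. ∎

In part (b), the blind example has a PON capacity that varies between slots. The aware example has fixed capacities and outages that are dependent across RUs.

## VIII. Discussion and Related Work

We have determined the cost of assigning RBs cell by cell. The result is exact for blind rules. For randomized aware rules, an additive gap of $\ln A(\mu)+O(1)$ remains. The advantage of Ladder is asymptotic, and Envelope has the better guarantee at practical values of $h$.

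The model, the priority rule for rates and the first counter-example to PF come from [1]. That paper also shows that $f$ is submodular, so a centralized scheduler can apply the $e/(e-1)$-approximation of [4]. Our lower bounds concern information and hold for any amount of computation.

Worst-case optimization without communication was studied by Papadimitriou and Yannakakis [5]. The closest general results that we know concern distributed submodular maximization [6], [7]. When $m$ agents act greedily without seeing each other, the worst-case ratio over monotone submodular objectives lies between $m$ and $m+1$ [7, Theorem 1]. For Single Shot, Theorem 6 replaces this linear guarantee by $(1+o(1))\ln m/\ln\ln m$ for every $h$, which is optimal when $h\ge m$.

Disser, Klimm, Megow and Stiller [8] obtain the optimal factor 2 for packing a knapsack of unknown capacity. In their model every item can be tried. Here all but one user of each RB must be discarded in advance, and Theorem 5 shows that no factor independent of $h$ and $n$ is possible.

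Several of our tools are known. Upper concave envelopes are standard for the multiple-choice knapsack problem [9]. Goel and Estrin [10] use the decomposition of a concave function into functions $\min\{\gamma,\cdot\}$ for simultaneous optimization. The multipliers $\pi_u$ in Theorem 5 and the sum of hyperbolic tangents appear as the weighting and the magnitude of a finite subset of the line [11]. Our tests are instances of Yao's principle, and the removal of overloads is a simple form of contention resolution [12]. Theorem 7(a) is a standard drift argument for imperfect scheduling, in the spirit of [2], [13].

## References

[1] A. Sinha, M. Andrews and P. Ananth, "Scheduling algorithms for 5G networks with mid-haul capacity constraints," arXiv:1903.11270, 2019.

[2] A. L. Stolyar, "On the asymptotic optimality of the gradient scheduling algorithm for multiuser throughput allocation," *Oper. Res.*, vol. 53, 2005.

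[3] 3GPP TS 38.214, "NR; Physical layer procedures for data," Tables 5.2.2.1-2 and 5.2.2.1-3.

[4] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, vol. 40, 2011.

[5] C. H. Papadimitriou and M. Yannakakis, "Linear programming without the matrix," *Proc. STOC*, 1993.

[6] B. Gharesifard and S. L. Smith, "Distributed submodular maximization with limited information," *IEEE Trans. Control Netw. Syst.*, vol. 5, 2018.

[7] D. Grimsman, M. S. Ali, J. P. Hespanha and J. R. Marden, "The impact of information in distributed submodular maximization," arXiv:1807.10639, 2018.

[8] Y. Disser, M. Klimm, N. Megow and S. Stiller, "Packing a knapsack of unknown capacity," *SIAM J. Discrete Math.*, vol. 31, 2017.

[9] P. Sinha and A. A. Zoltners, "The multiple-choice knapsack problem," *Oper. Res.*, vol. 27, 1979.

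[10] A. Goel and D. Estrin, "Simultaneous optimization for concave costs: single sink aggregation or single source buy-at-bulk," *Proc. SODA*, 2003.

[11] T. Leinster, "The magnitude of metric spaces," *Doc. Math.*, vol. 18, 2013.

[12] C. Chekuri, J. Vondrák and R. Zenklusen, "Submodular function maximization via the multilinear relaxation and contention resolution schemes," *SIAM J. Comput.*, vol. 43, 2014.

[13] X. Lin and N. B. Shroff, "The impact of imperfect scheduling on cross-layer congestion control in wireless networks," *IEEE/ACM Trans. Netw.*, vol. 14, 2006.

## Appendix

### A. Proof of the expansion (6)

Let $z=\ln s>1$. For every $K>1$,
$$\frac{z+2\ln K}{(1-1/K)^2}\ge z+\frac{2z}K+2\ln K\ge z+2+2\ln z .$$
At $K=z$, the left side equals $z+2+2\ln z+o(1)$ as $z\to\infty$. Hence
$$1/\rho(s)=\ln s+2\ln\ln s+2+o(1).$$

Put $L=\ln\mu$ and $A=A(\mu)$. Equation (5) becomes
$$L=(A-1)\big(\ln A+2\ln\ln A+2+o(1)\big).$$
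Taking logarithms gives $\ln L=\ln A+\ln\ln A+o(1)$, and then $\ln\ln L=\ln\ln A+o(1)$. Therefore
$$L/A=\ln L+\ln\ln L+2+o(1).$$
Since $\alpha^*=A+O(\ln A)$, we have $L/\alpha^*=L/A+O(\ln^2A/A)$. This proves (6). ∎

### B. Proof of Theorem 7

(a) Condition on the past, and let $w=\nabla\mathcal U(R(t))$. The new state is independent of the past, so the conditional expectations satisfy
$$\mathbb E[w\cdot r(t)]\ge\mathbb E[\mathrm{OPT}]/\alpha\ge w\cdot r^*/\alpha .$$
All coordinates of $r(t)$ and $R(t)$ lie in $[0,\kappa h]$. The Lipschitz bound on $U'$, followed by concavity, gives a constant $c_0$ such that
$$\begin{aligned}
\mathbb E[\mathcal U(R(t+1))\mid\text{past}]&\ge\mathcal U(R(t))+\beta\,w\cdot\big(r^*/\alpha-R(t)\big)-c_0\beta^2\\
&\ge(1-\beta)\,\mathcal U(R(t))+\beta\,\mathcal U(r^*/\alpha)-c_0\beta^2 .
\end{aligned}$$
Taking expectations and iterating proves the claim.

(b) In the blind case, use the test of Theorem 5, with $n$ so large that $\alpha_0:=\alpha_n(h)>\alpha$. In the aware case, use the test of Section VI-C and put $\alpha_0=A(\mu)-2$. Draw an independent copy of the test in every slot.

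Let $w$ be the fixed weight vector of the test, and let $r^*\in\Lambda$ be the mean rate vector of its benchmark. Then $w\cdot r^*=\mathbb EV>0$. Conditional on the past, the policy acts as a local rule on a fresh copy of the test. Hence, in every slot,
$$\mathbb E[w\cdot r(t)]\le w\cdot r^*/\alpha_0<w\cdot r^*/\alpha .$$
Its expected long-run rates therefore cannot dominate $r^*/\alpha$. ∎
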